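\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Imag}{\operatorname{Im}}

\begin{document}

\begin{center}
{\Large\bf Convergent Uniform Bounds for the Erlang-C Formula\\[4pt]
and Staffing Under Arrival-rate Uncertainty}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We construct a sequence of explicit upper and lower bounds on the Erlang-C formula, valid for every real number of servers $n\ge1$ and every offered load $0<\lambda<n$. The $k$th pair uses $k$ values of the normal distribution function, and its relative gap is at most $\binom{n+k}{k}^{-1}$. The bounds therefore converge uniformly in the load when either $n$ or $k$ grows. The upper bounds decrease in $k$, and the Janssen--Van Leeuwaarden--Zwart upper bound lies between the first two. We then use the bounds to staff parallel, conditionally independent stations, each with at least one server, under a joint constraint on the probability of waiting. The positive arrival rates may have any joint distribution. With linear costs and real staffing levels, the resulting plan is feasible and its excess cost is at most that of $9/16$ of a server per station. This excess is $O(m^{1/2-k})$ when the arrival rates are scaled by $m$. With integer levels, it is at most the cost of one server per station.
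\end{abstract}

\section{Introduction}

This paper concerns Gaussian bounds on the probability of waiting in an $M/M/n$ queue, and the staffing decisions obtained from them. Zan, Hasenbein and Morton \cite{zhm} proved that the bounds of Janssen, Van Leeuwaarden and Zwart \cite{jvlz11} (the JVLZ bounds) converge to the Erlang-C formula as the arrival rate $\lambda$ grows, uniformly over the staffing levels $n=\lambda+\beta\sqrt\lambda$ with $\beta>0$. Their theorem controls the absolute error and states no rate.

Our main result, Theorem \ref{thm:main}, gives bounds $LB_k$ and $UB_k$ on the Erlang-C formula $\bar\alpha$ such that, for all $n\ge1$, $0<\lambda<n$ and $k\ge1$,
\[
LB_k<\bar\alpha<UB_k\le\left(1+\frac{k!}{(n+1)\cdots(n+k)}\right)LB_k .
\]
The upper bounds decrease to $\bar\alpha$, and from $k=2$ on they are strictly smaller than the JVLZ upper bound throughout this range. Theorem \ref{thm:rate} shows that, for fixed $k$, the uniform error of $UB_k$ has exact order $\lambda^{-k}$, whereas both JVLZ bounds have exact order $\lambda^{-1}$. Our second contribution is to turn the error in probability into an error in the number of servers which does not depend on the arrival rate. This yields staffing guarantees at every system size and for every distribution of the arrival rates.

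The closest work on bounds is that of Janssen et al.\ \cite{jvlz08,jvlz11}, who refine the limit of Halfin and Whitt \cite{hw}. They write the Poisson distribution as a quasi-Gaussian integral, expand the integrand in powers of the Gaussian variable, and obtain bounds from the first terms. We start from the same integral. The underlying change of variable also gives Temme's uniform expansion of the incomplete gamma function \cite{temme}, which comes with computable error bounds. Nemes and Olde Daalhuis \cite{nod} survey this and related expansions. Uniform approximations of any fixed order are thus already available, but they come from asymptotic series. What is new here, to our knowledge, is a uniform expansion that \emph{converges} and has \emph{positive terms}. Every truncation is then a conservative bound, each improves on the last, and one explicit error estimate covers all orders.

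Our device is to expand in $w=1-e^{-\eta^2/2}$, where $\eta$ is the Gaussian variable. This is the classical substitution behind factorial series; see L\'opez et al.\ \cite{lpp} for convergent forms of Laplace's method. At the critical load $\lambda=n$, the odd part of our integrand is the function used by Watson \cite{watson} to study Ramanujan's sequence. Volkmer \cite{volkmer} expanded that sequence in factorial series by means of the Lambert function, and we claim no novelty for the signs in the odd part. The main technical step is to prove positivity of, and a bound for, the coefficients of the even part. We read these from boundary values on a branch cut, a method applied to other functions of Lambert's $W$ by Kalugin et al.\ \cite{kjcb}.

On the staffing side, Borst et al.\ \cite{bmr} established the asymptotic optimality of square-root staffing. Janssen et al.\ \cite{jvlz11}, Randhawa \cite{randhawa} and Sanders et al.\ \cite{sanders} estimate optimality gaps for one station as a known arrival rate grows. The multi-station models below are those of \cite{zhm}. For finitely many arrival-rate scenarios, that paper proves asymptotic optimality in the constrained single-station model and in the weighted multi-station model. We give explicit gaps, allow arbitrary distributions, and also cover the constrained multi-station model.

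Section \ref{sec:background} contains the bounds and the staffing models. Section \ref{sec:det} treats known arrival rates, and Section \ref{sec:stoch} treats random ones. The lemmas of Section \ref{sec:background} are proved in the Appendix.

Throughout, $\mathbb N=\{1,2,\ldots\}$, and $\phi$ and $\Phi$ denote the standard normal density and distribution function.

\section{Bounds and Model Formulations}
\label{sec:background}

We first recall the known results, and then construct the new bounds and prove the main theorem. The staffing models follow in Section \ref{sec:models}.

\subsection{The $M/M/n$ Queue}

Take the service rate to be one. For real $n>\lambda>0$, the continuous Erlang-C formula \cite{jvd} is
\[
\bar\alpha(n,\lambda)=\left[\lambda\int_0^\infty te^{-\lambda t}(1+t)^{n-1}\,dt\right]^{-1}.
\]
For integer $n$ this is the stationary probability that a customer waits. Put
\[
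\rho=\frac\lambda n,\qquad \beta=\frac{n-\lambda}{\sqrt\lambda},\qquad
\gamma=\frac{n-\lambda}{\sqrt n},\qquad a=\sqrt{2n(\rho-1-\ln\rho)},
\]
and let $T=n\int_0^\infty e^{-\lambda t}(1+t)^{n-1}\,dt$. Integrating by parts, and then writing $t=(1+t)-1$, we get
\begin{equation}\label{eq:T}
1+T=\lambda\int_0^\infty e^{-\lambda t}(1+t)^n\,dt,\qquad
\bar\alpha=\frac1{1+(1-\rho)T}.
\end{equation}
In particular, $\bar\alpha$ decreases to zero as $n$ increases. We omit the arguments $(n,\lambda)$ when they are clear. A supremum over $\beta$ is always taken at fixed $\lambda$, with $n=\lambda+\beta\sqrt\lambda$.

\begin{theorem}[Janssen et al.\ \cite{jvlz11}]\label{thm:jvlz}
For $n\ge1$ and $0<\lambda<n$ we have $LB\le\bar\alpha\le UB$, where
\[
\frac1{UB}=\rho+\gamma\left(\frac{\Phi(a)}{\phi(a)}+\frac2{3\sqrt n}\right),\qquad
\frac1{LB}=\frac1{UB}+\frac{\gamma}{(12n-1)\phi(a)} .
\]
\end{theorem}

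\begin{theorem}[Zan et al.\ {\cite[Theorem 8]{zhm}}]\label{thm:zhm}
Both $\sup_{\beta>0}(UB-\bar\alpha)$ and $\sup_{\beta>0}(\bar\alpha-LB)$ tend to zero as $\lambda\to\infty$.
\end{theorem}

The new bounds involve two sequences of rational numbers. Let $u:\mathbb R\to(0,\infty)$ be the increasing analytic function defined by
\[
u(\eta)-1-\ln u(\eta)=\eta^2/2 .
\]
It satisfies $(u-1)u'=\eta u$. Hence its Taylor coefficients at zero obey $m_0=m_1=1$ and $(i+1)m_i=m_{i-1}-\sum_{r=2}^{i-1}rm_rm_{i+1-r}$ for $i\ge2$, which gives
\[
u(\eta)=1+\eta+\frac{\eta^2}3+\frac{\eta^3}{36}-\frac{\eta^4}{270}+\frac{\eta^5}{4320}+\frac{\eta^6}{17010}+\cdots .
\]
Splitting $u'$ into its even and odd parts defines continuous functions $A$ and $B$ on $[0,1)$ through
\begin{equation}\label{eq:split}
u'(\eta)=A(w)+\eta B(w),\qquad w=1-e^{-\eta^2/2}.
\end{equation}
Near zero, both are analytic in $\eta^2=-2\ln(1-w)$, and hence in $w$. Define $g_j$ and $h_j$ by
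\begin{equation}\label{eq:coeff}
A(w)=\sum_{j\ge0}g_jw^j,\qquad B(w)=\frac12+(1-w)\sum_{j\ge0}h_jw^j .
\end{equation}
The first values are
\[
g_0=1,\quad g_1=\frac16,\quad g_2=\frac{19}{216},\qquad
h_0=\frac16,\quad h_1=\frac{37}{270},\quad h_2=\frac{701}{5670}.
\]

The parameters of the queue enter through
\begin{align*}
I_j&=\sum_{i=0}^j(-1)^i\binom ji\frac{n}{\sqrt{n+i}}\,\frac{\Phi\big(a\sqrt{1+i/n}\,\big)}{\phi(a)},\\
J_j&=\sum_{i=0}^j(-1)^i\binom ji\frac{n}{n+i+1}\left(\rho e^{1-\rho}\right)^{i+1}.
\end{align*}
For $k\in\mathbb N$, set
\[
T_k=-\frac12+\sum_{j=0}^{k-1}(g_jI_j+h_jJ_j),\qquad
\theta_k(n)=\binom{n+k}{k}^{-1}=\frac{k!}{(n+1)\cdots(n+k)},
\]
and define
\begin{equation}\label{eq:bounds}
UB_k=\frac1{1+(1-\rho)T_k},\qquad
LB_k=\frac1{1+(1+\theta_k(n))(1-\rho)T_k}.
\end{equation}
Note that $\theta_k(n)$ decreases in both $n$ and $k$. Since $I_0=\sqrt n\,\Phi(a)/\phi(a)$, the JVLZ upper bound has the same form as $UB_k$:
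\begin{equation}\label{eq:UBform}
UB=\frac1{1+(1-\rho)(I_0-1/3)}.
\end{equation}

The main theorem rests on four lemmas, of which the first is the essential one.

\begin{lemma}\label{lem:coeff}
The expansions \eqref{eq:coeff} converge and hold for all $0\le w<1$. Moreover,
\[
0<g_j<\frac4{5\pi j}\quad(j\ge1),\qquad h_0>h_1>h_2>\cdots>0 .
\]
\end{lemma}

\begin{lemma}\label{lem:series}
For $0<\lambda<n$ and $j\ge0$,
\begin{align}
I_j&=ne^{a^2/2}\int_{-a/\sqrt n}^\infty\big(1-e^{-\eta^2/2}\big)^je^{-n\eta^2/2}\,d\eta>0,\label{eq:I}\\
J_j&=ne^{a^2/2}\int_{a^2/(2n)}^\infty(1-e^{-s})^je^{-(n+1)s}\,ds>0,\label{eq:J}
\end{align}
and $T=-\frac12+\sum_{j\ge0}(g_jI_j+h_jJ_j)$.
\end{lemma}

\begin{lemma}\label{lem:tails}
For $n\ge1$, $0<\lambda<n$ and $k\in\mathbb N$,
\[
\sum_{j\ge k}g_jI_j\le\frac8{5\pi}\,\theta_k(n)I_0,\qquad
\sum_{j\ge k}h_jJ_j\le\frac{37}{270}\,\theta_k(n)e^{a^2/2}.
\]
\end{lemma}

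\begin{lemma}\label{lem:compare}
For $n\ge1$ and $0<\lambda<n$ we have $T_1<I_0-1/3<T_2$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $n\ge1$ be real and let $0<\lambda<n$. Then
\begin{equation}\label{eq:chain}
UB_1>UB>UB_2>UB_3>\cdots,\qquad \lim_{k\to\infty}UB_k=\bar\alpha .
\end{equation}
For every $k\in\mathbb N$ we have $LB_k<\bar\alpha<UB_k$ and
\begin{equation}\label{eq:gaps}
\frac{UB_k}{LB_k}\le1+\theta_k(n),\qquad
\frac{1-LB_k}{1-UB_k}\le1+\theta_k(n),\qquad
UB_k-LB_k\le\frac{\theta_k(n)}4 .
\end{equation}
In particular, for all $\lambda\ge1$ and $k\in\mathbb N$,
\begin{equation}\label{eq:uniform}
\sup_{\beta>0}\frac{UB_k-LB_k}{\bar\alpha}\le\theta_k(\lambda)\le\min\left\{\frac{k!}{\lambda^k},\frac1{k+1}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Put $y=e^{a^2/2}\ge1$. Since $n\ge1$ and $\Phi(a)\ge1/2$, we have $I_0\ge\sqrt{\pi/2}\,y>5y/4$. Also $J_0=\frac n{n+1}y^{-1/n}\ge1/(2y)$. Using $(5y-1)(y-1)\ge0$, we obtain
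\[
T_1\ge I_0-\frac12+\frac1{12y}\ge I_0-\frac{5y}{12}>\frac23I_0 .
\]
By Lemmas \ref{lem:coeff} and \ref{lem:series}, $T_k$ increases strictly to $T$. Together with \eqref{eq:T}, \eqref{eq:UBform} and Lemma \ref{lem:compare}, this proves \eqref{eq:chain}.

By Lemma \ref{lem:tails},
\[
T-T_k\le\left(\frac8{5\pi}+\frac{37}{270}\cdot\frac45\right)\theta_k(n)I_0<0.62\,\theta_k(n)I_0<\theta_k(n)T_1 .
\]
Therefore
\begin{equation}\label{eq:sandwich}
0<T_k<T<(1+\theta_k(n))T_k ,
\end{equation}
and so $LB_k<\bar\alpha<UB_k$. With $x=(1-\rho)T_k$ and $\theta=\theta_k(n)$, the three left-hand sides in \eqref{eq:gaps} equal
\[
\frac{1+(1+\theta)x}{1+x},\qquad
\frac{(1+\theta)(1+x)}{1+(1+\theta)x},\qquad
\frac{\theta x}{(1+x)(1+(1+\theta)x)} .
\]
These are at most $1+\theta$, $1+\theta$ and $\theta/4$, respectively. Finally, \eqref{eq:uniform} follows from the first inequality in \eqref{eq:gaps}, since $n>\lambda\ge1$ and $\theta_k(1)=1/(k+1)$.
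\end{proof}

Thus the probabilities of waiting and of not waiting are both determined to relative accuracy $\theta_k(n)$, however small either may be. With $n=100$, for instance, five values of $\Phi$ give a relative error below $1.1\times10^{-8}$ at every stable load. The bounds also converge in small systems. For $n=2$ and $\lambda=1$, where $\bar\alpha=1/3$, the first four members of \eqref{eq:chain} are approximately $0.3437$, $0.3394$, $0.3366$ and $0.3349$.

The next result shows that the power of $\lambda$ in \eqref{eq:uniform} cannot be improved for these bounds. It also identifies the exact rates in Theorem \ref{thm:zhm}.

\begin{theorem}\label{thm:rate}
Let $K(\beta)=\beta\phi(\beta)/(\phi(\beta)+\beta\Phi(\beta))^2$. For each fixed $k\in\mathbb N$,
\[
\lim_{\lambda\to\infty}\lambda^k\sup_{\beta>0}(UB_k-\bar\alpha)=\kappa_k:=\frac{g_k}{2^k}\max_{\beta>0}K(\beta)\int_{-\beta}^\infty x^{2k}\phi(x)\,dx>0 .
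\]
For the JVLZ bounds,
\begin{align*}
\lim_{\lambda\to\infty}\lambda\sup_{\beta>0}(UB-\bar\alpha)&=\kappa_1,\\
\lim_{\lambda\to\infty}\lambda\sup_{\beta>0}(\bar\alpha-LB)&=\frac1{12}\max_{\beta>0}K(\beta)\int_\beta^\infty x^2\phi(x)\,dx .
\end{align*}
\end{theorem}

\begin{proof}
The maxima exist because $K$ is continuous, positive, and vanishes at $0$ and $\infty$. Fix $\beta_0>0$. In this paragraph and the next, all limits and $O$-terms are uniform over $0<\beta\le\beta_0$ as $\lambda\to\infty$. We have $n/\lambda\to1$, $\gamma\to\beta$ and $a\to\beta$. Substituting $x=\sqrt n\,\eta$ in \eqref{eq:I} and using dominated convergence gives
\[
n^{k-1/2}I_k=\frac1{\phi(a)}\int_{-a}^\infty n^k\big(1-e^{-x^2/(2n)}\big)^k\phi(x)\,dx
\longrightarrow\frac{M_k(\beta)}{2^k\phi(\beta)},
\]
where $M_k(\beta)=\int_{-\beta}^\infty x^{2k}\phi(x)\,dx$. Apply the first estimate of Lemma \ref{lem:tails} with $k+1$ and the second with $k$. This gives $T-T_k=g_kI_k+O(n^{-k})$. Also $T$ and $T_k$ are both $I_0+O(1)$, by \eqref{eq:sandwich} with $k=1$. As $1-\rho=\gamma/\sqrt n$, both $\bar\alpha$ and $UB_k$ tend to $\phi(\beta)/(\phi(\beta)+\beta\Phi(\beta))$. Hence
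\[
\lambda^k(UB_k-\bar\alpha)=\lambda^k(1-\rho)(T-T_k)\,\bar\alpha\,UB_k\longrightarrow\frac{g_k}{2^k}K(\beta)M_k(\beta).
\]

Next, $I_0-1/3-T_1=(1-J_0)/6=O(1/n)$. Thus $UB_1-UB=O(\lambda^{-3/2})$, and $\lambda(UB-\bar\alpha)\to K(\beta)M_1(\beta)/12$. The definition of $LB$ gives $\lambda(UB-LB)\to K(\beta)/12$. Subtracting,
\[
\lambda(\bar\alpha-LB)\longrightarrow\frac{K(\beta)(1-M_1(\beta))}{12}=\frac{K(\beta)}{12}\int_\beta^\infty x^2\phi(x)\,dx .
\]

Now let $\beta>\beta_0$ and $\lambda\ge1$. Theorem \ref{thm:main} gives $\lambda^k(UB_k-\bar\alpha)\le k!\,\bar\alpha$ and $\lambda(UB-\bar\alpha)\le\bar\alpha$. Since $UB\le2\phi(a)/\gamma$, Theorem \ref{thm:jvlz} gives
\[
\lambda(\bar\alpha-LB)\le\lambda(UB-LB)\le\frac{2\lambda\,LB}{12n-1}\le\bar\alpha .
\]
In all three cases $\bar\alpha$ is at most its value at $\beta_0$, which tends to $\phi(\beta_0)/(\phi(\beta_0)+\beta_0\Phi(\beta_0))$. Letting $\beta_0\to\infty$ completes the proof.
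\end{proof}

\subsection{Model Formulation}
\label{sec:models}

Following \cite{zhm}, consider $L$ parallel stations with dedicated servers. The staffing vector $n=(n_1,\ldots,n_L)$ is chosen before the arrival-rate vector $\Lambda=(\Lambda_1,\ldots,\Lambda_L)$ is observed. Given $\Lambda$, the stations operate independently. We allow $\Lambda$ to have any distribution on $(0,\infty)^L$.

A station whose arrival rate is at least its number of servers is assigned waiting probability one. Accordingly, we set $\bar\alpha=UB=UB_k=1$ there, which extends these functions continuously. For a given rate vector $\lambda$, the probability that some station has a positive stationary delay is
\[
D(n,\lambda)=1-\prod_{i=1}^L\big(1-\bar\alpha(n_i,\lambda_i)\big).
\]
Let $P(n)=\mathbb E\,D(n,\Lambda)$. Define $D_k$ and $P_k$ in the same way, with $UB_k$ in place of $\bar\alpha$.

Let $c$ be a cost function, let $\mathcal N\subseteq[1,\infty)^L$ be the set of allowed staffing vectors, and let $0<\epsilon<1$. The exact constrained model and its approximation are
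\begin{align}
F:&\qquad\min_{n\in\mathcal N}\ c(n)\quad\text{s.t.}\quad P(n)\le\epsilon,\label{eq:F}\\
G_k:&\qquad\min_{n\in\mathcal N}\ c(n)\quad\text{s.t.}\quad P_k(n)\le\epsilon.\label{eq:G}
\end{align}
For a weight $\delta>0$, the corresponding weighted models minimize, over $\mathcal N$,
\begin{equation}\label{eq:weighted}
f(n)=c(n)+\delta P(n)\qquad\text{and}\qquad f_k(n)=c(n)+\delta P_k(n).
\end{equation}

We call the cost \emph{linear} if $c(n)=\sum_ic_in_i$ with all $c_i>0$. By dominated convergence, $P$ and $P_k$ are continuous and tend to zero as $\min_in_i\to\infty$. So all four models have optimal solutions when the cost is linear and $\mathcal N$ is $[1,\infty)^L$ or $\mathbb N^L$. Our results compare optimal solutions; we do not address the complexity of finding them.

\section{Deterministic Arrival-rate Problems}
\label{sec:det}

In this section we determine how many additional servers compensate for replacing $\bar\alpha$ by $UB_k$. Because $\bar\alpha\le UB\le UB_1$, every statement in this section and the next remains true for the JVLZ upper bound, with the constants for $k=1$.

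\subsection{Single-station System}

For $n\ge1$ define
\[
\Delta_k(n)=\sqrt n\,\theta_k(n)+\tfrac14\theta_k(n)^2 .
\]
On $[1,\infty)$, the function $\sqrt n/(n+1)$ is decreasing and at most $1/2$, and $\theta_k(n)\le1/(n+1)\le1/2$. It follows that $\Delta_k$ is decreasing and that
\begin{equation}\label{eq:Delta}
\Delta_k(n)\le\min\left\{\tfrac9{16},\ \tfrac98\,k!\,n^{1/2-k}\right\}.
\end{equation}

\begin{lemma}\label{lem:shift}
Let $n\ge1$, $k\in\mathbb N$ and $n'\ge n+\Delta_k(n)$. Then $UB_k(n',\lambda)\le\bar\alpha(n,\lambda)$ for every $\lambda>0$.
\end{lemma}

\begin{proof}
If $\lambda\ge n$, the right-hand side is one. Suppose $\lambda<n$. For $x\ge n$, equation \eqref{eq:T} gives
\[
X(x):=\frac1{\bar\alpha(x,\lambda)}-1=(x-\lambda)e^\lambda\lambda^{-x}\int_\lambda^\infty z^{x-1}e^{-z}\,dz .
\]
Let $Z$ be gamma distributed with shape $x$ and scale one. By a standard bound for the digamma function,
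\[
\mathbb E[\ln Z\mid Z>\lambda]\ge\mathbb E\ln Z=\frac{\Gamma'(x)}{\Gamma(x)}\ge\ln x-\frac1x .
\]
Since $\ln(x/\lambda)\ge(x-\lambda)/x$ and $x\ge1$, it follows that
\begin{align*}
\frac{X'(x)}{X(x)}&=\frac1{x-\lambda}+\mathbb E[\ln Z\mid Z>\lambda]-\ln\lambda\\
&\ge\frac1{x-\lambda}+\frac{x-\lambda}x-\frac1x\ge\frac2{\sqrt x}-\frac1x\ge\frac1{\sqrt x}.
\end{align*}
The hypothesis on $n'$ says that $2(\sqrt{n'}-\sqrt n)\ge\theta_k(n)$. Integration therefore gives $X(n')\ge(1+\theta_k(n))X(n)$. Applying \eqref{eq:sandwich} at $n'$, we conclude that
\[
\frac1{UB_k(n',\lambda)}-1\ge\frac{X(n')}{1+\theta_k(n')}\ge X(n).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:single}
Let $\lambda>0$, $0<\epsilon<1$ and $k\in\mathbb N$. Let $n^F$ and $n^G$ be the least real $n\ge1$ with $\bar\alpha(n,\lambda)\le\epsilon$ and with $UB_k(n,\lambda)\le\epsilon$, respectively. Then
\[
0\le n^G-n^F\le\Delta_k(\max\{1,\lambda\}).
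\]
\end{theorem}

\begin{proof}
The first inequality holds because $\bar\alpha\le UB_k$. Lemma \ref{lem:shift} gives $n^G\le n^F+\Delta_k(n^F)$. Finally, $n^F\ge\max\{1,\lambda\}$ and $\Delta_k$ is decreasing.
\end{proof}

For $\lambda\ge1$, the corresponding safety factors thus satisfy $0\le\beta^G-\beta^F\le\frac98k!\,\lambda^{-k}$ for all $\epsilon$ simultaneously. Theorem 10 of \cite{zhm} gives $\beta^G-\beta^F\to0$ for the JVLZ upper bound and a fixed $\epsilon$.

\subsection{Multi-station System}

Both the relative error and the shift in staffing pass to $L$ stations with no factor depending on $L$. For a vector $n$, we apply $\Delta_k$ and inequalities componentwise.

\begin{lemma}\label{lem:multi}
Let $n\in[1,\infty)^L$, $\lambda\in(0,\infty)^L$, $k\in\mathbb N$ and $\nu=\max\{\min_in_i,\min_i\lambda_i\}$. Then
\[
D(n,\lambda)\le D_k(n,\lambda)\le(1+\theta_k(\nu))D(n,\lambda).
\]
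Moreover, $D_k(n',\lambda)\le D(n,\lambda)$ whenever $n'\ge n+\Delta_k(n)$.
\end{lemma}

\begin{proof}
Put $p_i=\bar\alpha(n_i,\lambda_i)$ and $q_i=UB_k(n_i,\lambda_i)\le1$. If $n_i\le\lambda_i$, then $p_i=q_i=1$. Otherwise $n_i\ge\nu$ and Theorem \ref{thm:main} applies. In both cases $p_i\le q_i\le(1+\theta_k(\nu))p_i$. The function $1-\prod_i(1-p_i)$ is nondecreasing in each argument on $[0,1]^L$, so $D\le D_k$. Also
\[
D_k=\sum_iq_i\prod_{l<i}(1-q_l)\le(1+\theta_k(\nu))\sum_ip_i\prod_{l<i}(1-p_l)=(1+\theta_k(\nu))D .
\]
The last assertion follows from the same monotonicity and Lemma \ref{lem:shift}.
\end{proof}

The optimality gaps for several stations with known rates are the special case of the next section in which $\Lambda$ is constant.

\section{Stochastic Arrival-rate Problems}
\label{sec:stoch}

The shift $\Delta_k(n)$ does not involve the arrival rates, so a single shifted staffing vector works for all their realizations. Let $\lambda_*\ge0$ be any constant with $\min_i\Lambda_i\ge\lambda_*$ almost surely; the choice $\lambda_*=0$ is always allowed. Put $\nu(n)=\max\{\min_in_i,\lambda_*\}$. Taking expectations in Lemma \ref{lem:multi} gives
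\begin{gather}
P(n)\le P_k(n)\le\big(1+\theta_k(\nu(n))\big)P(n),\label{eq:vertical}\\
P_k(n')\le P(n)\quad\text{whenever } n'\ge n+\Delta_k(n).\label{eq:horizontal}
\end{gather}

\subsection{Constrained Model}

\begin{theorem}\label{thm:constrained}
Let $\Lambda$ have any distribution on $(0,\infty)^L$, let $0<\epsilon<1$ and $k\in\mathbb N$, and let $c$ be nondecreasing in each coordinate. Suppose $n^F$ and $n^G$ are optimal for \eqref{eq:F} and \eqref{eq:G}. Then $n^G$ is feasible for \eqref{eq:F}, and the following hold.
\begin{enumerate}
\item[(i)] If $\mathcal N=[1,\infty)^L$, then $c(n^G)\le c(n^F+\Delta_k(n^F))$. For a linear cost,
\[
0\le c(n^G)-c(n^F)\le\sum_{i=1}^Lc_i\Delta_k(n_i^F)\le\frac9{16}\sum_{i=1}^Lc_i .
\]
If also $\Lambda=m\Lambda^0$, with $k$, $\epsilon$, $c$ and the distribution of $\Lambda^0$ fixed, then this gap is $O(m^{1/2-k})$ as $m\to\infty$.
\item[(ii)] If $\mathcal N=\mathbb N^L$, then $c(n^G)\le c(n^F+(1,\ldots,1))$.
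\item[(iii)] If $(1+\theta_k(\nu(n^F)))P(n^F)\le\epsilon$, then $n^G$ is exactly optimal for \eqref{eq:F}. When $P(n^F)<\epsilon$, this condition holds for all sufficiently large $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:vertical}, $n^G$ is feasible for \eqref{eq:F}, so $c(n^F)\le c(n^G)$. By \eqref{eq:horizontal}, every $n'\in\mathcal N$ with $n'\ge n^F+\Delta_k(n^F)$ is feasible for \eqref{eq:G}, so $c(n^G)\le c(n')$. With \eqref{eq:Delta}, this proves (ii) and the inequalities in (i).

For the rate in (i), choose $q>0$ such that $\mathbb P\{\Lambda_i^0\ge q\}>\epsilon$ for every $i$. This is possible because the rates are positive and $\epsilon<1$. Since $\mathbb P\{\Lambda_i\ge n_i^F\}\le P(n^F)\le\epsilon$, we must have $n_i^F>mq$. By \eqref{eq:Delta}, the gap is at most $\frac98k!\,(mq)^{1/2-k}\sum_ic_i$.

Under the condition in (iii), inequality \eqref{eq:vertical} makes $n^F$ feasible for \eqref{eq:G}, so $c(n^G)\le c(n^F)$. The last statement follows from $\theta_k(\nu(n^F))\le1/(k+1)$.
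\end{proof}

\begin{example}
The two-station example of \cite{zhm} has $c_1=5$, $c_2=3$ and $\epsilon=0.05$, with $\mathbb P\{\Lambda_1\ge450\}=0.34$ and $\mathbb P\{\Lambda_2\ge200\}=0.42$. Every feasible plan therefore has more than $200$ servers at each station. With real staffing levels, Theorem \ref{thm:constrained} shows, before either model is solved, that the solution of $G_3$ is feasible and has cost within $8\Delta_3(200)<10^{-4}$ of the optimum.
\end{example}

\subsection{Weighted Model}

\begin{theorem}\label{thm:weighted}
Let $\Lambda$ have any distribution on $(0,\infty)^L$, let $k\in\mathbb N$, and let the cost $c$ and the set $\mathcal N\subseteq[1,\infty)^L$ be arbitrary. If $n^F$ minimizes $f$ and $n^G$ minimizes $f_k$ in \eqref{eq:weighted}, then
\[
0\le f(n^G)-f(n^F)\le\delta\,\theta_k(\nu(n^F))\,P(n^F).
\]
In particular, if $\lambda_*>0$, the gap is at most $\delta\,k!\,\lambda_*^{-k}$, whatever the number of stations.
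\end{theorem}

\begin{proof}
By optimality and \eqref{eq:vertical},
\[
f(n^F)\le f(n^G)\le f_k(n^G)\le f_k(n^F)\le f(n^F)+\delta\,\theta_k(\nu(n^F))P(n^F).\qedhere
\]
\end{proof}

This is the comparison argument of \cite{zhm}, with \eqref{eq:vertical} as its input. It applies unchanged when decisions and costs are expressed through safety factors and key scenarios, as they are there. With finitely many positive scenarios scaled by $m$, we may take $\lambda_*$ proportional to $m$. The $o(1)$ gap of \cite{zhm} then becomes $O(m^{-1})$ for the JVLZ upper bound and $O(m^{-k})$ for $UB_k$.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:coeff}]
We continue $A$ and $B$ to $\mathbb C\setminus[1,\infty)$ and estimate their imaginary parts on the cut.

We use the following standard facts about the branches $W_0$ and $W_{-1}$ of the solution of $We^W=\zeta$ \cite[Section 4]{corless}. Both are analytic for $\Imag\zeta>0$ and continuous on $\{\Imag\zeta\ge0\}\setminus\{0\}$. On the real axis,
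\begin{itemize}
\item if $\zeta<-1/e$, then $W_{-1}(\zeta)$ is the complex conjugate of $W_0(\zeta)$;
\item if $-1/e<\zeta<0$, then both are real and $W_{-1}(\zeta)<-1<W_0(\zeta)<0$;
\item if $\zeta>0$, then $W_0(\zeta)>0$ and $-2\pi<\Imag W_{-1}(\zeta)<-\pi$.
\end{itemize}

\medskip\noindent\emph{Step 1: continuation.}
For $\Imag w\ge0$ and $w\ne0,1$, put
\[
u_+=-W_{-1}\left(\frac{w-1}e\right),\qquad u_-=-W_0\left(\frac{w-1}e\right),\qquad s=-\ln(1-w).
\]
We take $0\le\Imag s\le\pi$ and $0\le\arg\sqrt s\le\pi/2$. Then
\begin{equation}\label{eq:root}
u_\pm e^{1-u_\pm}=1-w,
\end{equation}
so $u_\pm\ne1$. For $0<w<1$ we have $u_\pm=u(\pm\sqrt{2s})$, and the identity $u'=\eta+\eta/(u-1)$ gives
\begin{equation}\label{eq:AB}
A=\sqrt{\frac s2}\left(\frac1{u_+-1}-\frac1{u_--1}\right),\qquad
B=1+\frac12\left(\frac1{u_+-1}+\frac1{u_--1}\right).
\end{equation}
These expressions are analytic in the upper half-plane and continuous up to $\mathbb R\setminus\{0,1\}$. They are real on $(0,1)$. They are also real on $(-\infty,0)$, where $u_\pm$ are conjugate and $\sqrt s$ is purely imaginary. By reflection they extend analytically to $\mathbb C\setminus(\{0\}\cup[1,\infty))$. The singularity at zero is removable, because on a small interval to its right they agree with functions analytic at zero. Hence \eqref{eq:coeff} holds for $|w|<1$.

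By \eqref{eq:root}, $|u_\pm-1|$ is bounded away from zero for $|w|\ge1/2$. There, $A$ and $B$ are $O(1+|\ln|1-w||^{1/2})$. We may therefore deform the contour in Cauchy's formula onto the two sides of the cut. For $j\ge1$, the large circle and the small circle around $1$ contribute nothing in the limit. Writing $B(w)=\frac23-\sum_{j\ge1}d_jw^j$, we obtain
\begin{equation}\label{eq:cauchy}
g_j=\frac1\pi\int_1^\infty\frac{\Imag A(w)}{w^{j+1}}\,dw,\qquad
d_j=-\frac1\pi\int_1^\infty\frac{\Imag B(w)}{w^{j+1}}\,dw\qquad(j\ge1),
\end{equation}
with boundary values taken from above.

\medskip\noindent\emph{Step 2: boundary values and the coefficients $h_j$.}
Fix $w>1$ and write
\[
s=\sigma+i\pi,\qquad u_-=-x,\qquad u_+=1+z+iy,\qquad \ell=1+x,
\]
where $\sigma$ and $z$ are real, $x>0$ and $\pi<y<2\pi$. Taking moduli in \eqref{eq:root} gives
\begin{equation}\label{eq:moduli}
\sigma=-\ell-\ln x=z-\ln|u_+| .
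\end{equation}
By \eqref{eq:AB}, $\Imag B=-y/(2(z^2+y^2))<0$, so every $d_j$ is positive. As $w\uparrow1$ we have $u_+\to\infty$ and $u_-\to0$, so $B\to1/2$. By monotone convergence, $\sum_{j\ge1}d_j=1/6$. Consequently
\[
h_j=\frac16-\sum_{i=1}^jd_i=\sum_{i>j}d_i
\]
is positive and strictly decreasing.

To treat $A$, put $b=|s|-\sigma>0$ and $r=\pi/b=(|s|+\sigma)/\pi$. Then $\sqrt{s/2}=\frac12\sqrt b\,(r+i)$, and \eqref{eq:AB} gives
\begin{equation}\label{eq:ImA}
\Imag A=\frac{\sqrt b}2\left(\frac1\ell+\frac{z-ry}{z^2+y^2}\right).
\end{equation}
In view of \eqref{eq:cauchy}, it remains to prove that $0<\Imag A<4/5$.

\medskip\noindent\emph{Step 3: $\Imag A>0$.}
By \eqref{eq:ImA}, we must show that
\[
Q:=y^2+z(z+\ell)-\ell ry>0 .
\]

Suppose first that $x<1$, so that $\ell<2$. Since $|u_+|>1$, equation \eqref{eq:moduli} gives $\sigma<z$. As $|s|\le|\sigma|+\pi$, it follows that $r\le1+2\max\{z,0\}/\pi$. If $z\ge0$, then
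\[
Q\ge y^2-2y+z^2-2z\left(\frac{2y}\pi-1\right)\ge y^2-2y-\left(\frac{2y}\pi-1\right)^2 .
\]
If $z<0$, then $r\le1$ and $z(z+\ell)\ge-\ell^2/4>-1$. Thus $Q>y^2-2y-1$, and the same final bound holds because $2y/\pi-1>1$. In both cases, since $y>\pi>3$,
\[
Q>y^2-2y-\left(\frac{2y}3-1\right)^2=\frac{5y^2-6y-9}9>0 .
\]

Now suppose that $x\ge1$, and put $d=z+\ell$. The real part of $u_+$ is $d-x$, and \eqref{eq:moduli} gives $|u_+|=xe^d$. Hence
\[
x^2e^{2d}=(x-d)^2+y^2 .
\]
This forces $d>0$, since otherwise the left side is at most $x^2$ and the right side exceeds $x^2$. From $e^{2d}\ge1+2d+2d^2$ we get
\[
y^2\ge2dx\ell+(2x^2-1)d^2\ge2d\ell .
\]
Therefore $y^2+z(z+\ell)=y^2+d^2-d\ell>y^2/2$. On the other hand, $-\sigma\ge\ell$ by \eqref{eq:moduli}, so $b>2\ell$ and $\ell ry<\pi y/2<y^2/2$. Again $Q>0$.

\medskip\noindent\emph{Step 4: $\Imag A<4/5$.}
Let $t=\ln|u_+|$. We claim that $t\le|s|$. Otherwise $t>\pi$ and $t>|\sigma|$, and \eqref{eq:moduli} gives
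\[
e^t\le1+|z|+y\le1+|\sigma|+t+2\pi<1+4t .
\]
This is impossible, since $e^t>1+t+t^2/2+t^3/6>1+4t$ for $t>3$. Hence
\[
z=\sigma+t\le\sigma+|s|=\pi r<ry,
\]
and \eqref{eq:ImA} gives $\Imag A<\sqrt b/(2\ell)$.

Next, $\ln x\le3x-1-\ln3<3x-2$, so $-\sigma<4x-1$. The function $\tau\mapsto\tau+\sqrt{\tau^2+\pi^2}$ is increasing, equals $b$ at $\tau=-\sigma$, and is at most $\tau+\pi+\tau^2/(2\pi)$. Evaluating at $\tau=4x-1$ and comparing coefficients, we find
\[
b\le\left(\pi-1+\frac1{2\pi}\right)+\left(4-\frac4\pi\right)x+\frac8\pi x^2\le\frac8\pi(1+x)^2 .
\]
Thus $\Imag A<\sqrt{2/\pi}<4/5$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:series}]
Expand the $j$th powers in \eqref{eq:I} and \eqref{eq:J} by the binomial theorem and integrate. Since $e^{-a^2/(2n)}=\rho e^{1-\rho}$, this gives the sums defining $I_j$ and $J_j$.

In \eqref{eq:T}, substitute $v=\rho(1+t)$ and then $v=u(\eta)$. Because $u(-a/\sqrt n)=\rho$, we obtain the quasi-Gaussian form of \cite{jvlz08}:
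\[
1+T=ne^{a^2/2}\int_\rho^\infty e^{-n(v-1-\ln v)}\,dv
=ne^{a^2/2}\int_{-a/\sqrt n}^\infty e^{-n\eta^2/2}u'(\eta)\,d\eta .
\]
Insert \eqref{eq:split}. The odd term $\eta B(w)$ contributes zero over $|\eta|\le a/\sqrt n$. On the rest of its range put $s=\eta^2/2$, so that $w=1-e^{-s}$. Then
\[
1+T=ne^{a^2/2}\left(\int_{-a/\sqrt n}^\infty A(w)e^{-n\eta^2/2}\,d\eta+\int_{a^2/(2n)}^\infty B(w)e^{-ns}\,ds\right).
\]
By Lemma \ref{lem:coeff}, the expansions \eqref{eq:coeff} hold on the whole range of integration and have nonnegative terms. They may thus be integrated term by term, which gives $1+T=\frac12+\sum_{j\ge0}(g_jI_j+h_jJ_j)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tails}]
Write $s_0=a^2/(2n)$, $w=1-e^{-s}$ and $\theta_j=\theta_j(n)$, with $\theta_0=1$. The beta integral gives
\begin{equation}\label{eq:beta}
n\int_0^\infty w^je^{-ns}\,ds=\theta_j .
\end{equation}
By \eqref{eq:I}, $I_j/I_0$ is the mean of $w^j$ under the probability density on $(0,\infty)$ proportional to
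\[
\big(1+\mathbf 1\{s<s_0\}\big)s^{-1/2}e^{-ns}.
\]
The ratio of this density to $ne^{-ns}$ is decreasing, so its distribution is stochastically smaller than the exponential distribution with rate $n$. As $w^j$ increases with $s$, we get $I_j\le\theta_jI_0$.

Next, $\theta_j/j=(\theta_{j-1}-\theta_j)/n$. The sum over $j\ge k$ telescopes, and
\[
\sum_{j\ge k}\frac{\theta_j}j\le\frac{\theta_{k-1}}n=\left(\frac1k+\frac1n\right)\theta_k\le2\theta_k .
\]
The first estimate now follows from $g_j<4/(5\pi j)$.

For the second, note that $h_j\le h_1=37/270$ for $j\ge k$, and that $\sum_{j\ge k}(1-w)w^j=w^k$. By \eqref{eq:J} and \eqref{eq:beta},
\[
\sum_{j\ge k}h_jJ_j\le h_1\,ne^{a^2/2}\int_{s_0}^\infty w^ke^{-ns}\,ds\le h_1e^{a^2/2}\theta_k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Since $J_0<1$, we have $T_1=I_0-\frac12+\frac16J_0<I_0-\frac13$.

For the other inequality, keep the notation of the previous proof. From \eqref{eq:J} and $ne^{a^2/2}\int_{s_0}^\infty e^{-ns}\,ds=1$, we get
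\[
T_2-\left(I_0-\frac13\right)=\frac{I_1}6-ne^{a^2/2}\int_{s_0}^\infty\frac{8w+37w^2}{270}\,e^{-ns}\,ds .
\]
Restrict the integral \eqref{eq:I} for $I_1$ to $\eta>0$, and extend the last integral to $s>0$. Both changes decrease the right-hand side. Evaluating the two integrals, the second by \eqref{eq:beta}, yields
\[
T_2-\left(I_0-\frac13\right)\ge\frac{e^{a^2/2}}{270(n+1)}
\left[\frac{45\sqrt{\pi/2}}{n^{-1/2}+(n+1)^{-1/2}}-8-\frac{74}{n+2}\right].
\]
The bracket is increasing in $n$. At $n=1$ it equals $45\sqrt{\pi/2}\,(2-\sqrt2)-98/3$, which exceeds $33-98/3>0$.
\end{proof}

\end{document}
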